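# Best-of-K Rate-Distortion Bounds with Applications to Erased and Gaussian Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider lossy compression in which one message is broadcast to $K$ decoders with conditionally i.i.d. side information, and each source sample is charged only the smallest of the $K$ distortions. Rowan, Phan and Khisti measured this distortion for a scheme that codes one sample at a time. We ask what the best block code can achieve. Because the decoders are statistically identical, the Wyner–Ziv formula is the natural candidate. We show that it is wrong in general, and prove converses through two *smoothing lemmas*.

Our first application is to erased side information, with either a large alphabet or decoders that abstain rather than guess. Short parity-check and repetition codes followed by binning are exactly optimal at infinitely many distortion levels for every $K\ge2$, and within a factor $3/2$ everywhere. The Wyner–Ziv formula is too large by a factor of order $\log K$, and no version of it with a fixed number of letters is correct.

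Our second application is to the quadratic Gaussian problem. There, $K$ decoders save $\log K$ nats, up to an error of one nat for all $K$ and all distortions. For $K=2$ the error vanishes at high resolution.

## 1 Introduction

Compression with side information at the decoder is a basic problem in information theory. An encoder observes a source $A$, and a decoder observes a correlated variable $T$. Wyner and Ziv [3] showed that the optimal rate is the minimum of $I(W;A\mid T)$ over descriptions $W$ that meet the distortion constraint.

Rowan, Phan and Khisti [1] introduced a variant with $K$ decoders. Each holds its own independent draw $T_k$ of the side information, and the system does as well as its best decoder. They applied Gumbel-max list sampling (GLS) to this problem and plotted rate against the distortion $\mathrm E\min_k d(A,\hat A_k)$. Their curves describe a particular scheme, and leave open how much $K$ decoders are worth to an optimal one.

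There is an obvious guess. A binned description that one decoder can recover can be recovered by all of them, so the Wyner–Ziv formula with the best-of-$K$ distortion is achievable. Such a formula is optimal when the decoders share a distortion constraint that each must meet separately. Under the best-of-$K$ criterion, however, it can pay to send information that each decoder can use only occasionally, provided the occasions are independent. We make three contributions.

1. We prove two dimension-free inequalities that turn a decoder's occasional success into a lower bound on the rate.
2. For erased side information, we find the rate-distortion function at infinitely many points and in two limiting regimes. We show that the Wyner–Ziv formula fails for every $K\ge2$.
3. For the Gaussian model of [1], we find the rate-distortion function to within one nat, uniformly in all parameters.

## 2 Related work

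**Coding for several decoders.** The Heegard–Berger problem and its extensions [4, 5] impose a separate constraint on each decoder. The criterion studied here comes from [1]. A follow-up paper [2] treats broadcast channels and gives one-shot and second-order bounds on the probability that some decoder reconstructs the whole block. Both papers prove achievability results, and we know of no earlier converse for the per-sample problem. Zlatanov et al. [6] compare list estimation with the best of $K$ separate MMSE estimates, in a setting without an encoder.

**Area theorems.** We integrate over the quality of the side information. For erasures this is the area theorem of Ashikhmin, Kramer and ten Brink [7], whose consequences for bit error rates were studied by Roozbehani and Polyanskiy [8]. For Gaussian noise it resembles the incremental channel of Guo, Shamai and Verdú [9]. Sending syndromes to a decoder with side information goes back to Wyner [16].

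**Functional inequalities.** For monotone families and $\eta=0$, Lemma 1 below is the reliability inequality of Birnbaum, Esary and Marshall [10] together with its dual. Lifshitz [11] proved threshold theorems for almost monotone functions. We obtain the version we need from strong data processing inequalities [12]. Lemma 2 rests on Borell's reverse hypercontractivity [13], which Liu, van Handel and Verdú [14] developed as a tool for converses.

## 3 Smoothing lemmas for best-of-K coding

Logarithms are natural and boldface denotes length-$n$ vectors. The source $\mathbf A$ is i.i.d., and $\mathbf T_1,\dots,\mathbf T_K$ are its outputs through independent copies of a memoryless channel. A code of rate $R$ maps $\mathbf A$ to a message $M$ with at most $e^{nR}$ values. Decoder $k$ outputs $\hat A_{k,i}=g_{k,i}(M,\mathbf T_k)$, and the distortion is
$$\frac1n\sum_{i=1}^n\mathrm E\min_{1\le k\le K}d(A_i,\hat A_{k,i}).\tag{1}$$
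Common randomness is allowed. In converses we fix its best value.

Let $R_K(D)$ be the infimum of the rates at which distortion $D+\delta$ is achievable for every $\delta>0$. The *$m$-letter Wyner–Ziv formula* is
$$R_K^{(m)}(D)=\inf\tfrac1m I(W;\mathbf A\mid\mathbf T_1).$$
Here $n=m$, the finite-valued $W$ satisfies $W\to\mathbf A\to(\mathbf T_1,\dots,\mathbf T_K)$, and decoders $g_{k,i}(W,\mathbf T_k)$ must make (1) at most $D$. A code with $n=1$, such as GLS, has rate at least $R_K^{(1)}(D)$.

A decoder that succeeds with probability about $1/K$ matters in (1), yet Fano's inequality barely registers it. Pooling all $K$ observations, on the other hand, gives away too much. We instead improve a single observation gradually. A decoder with the better observation can simulate the worse one many times, and so benefit from rare successes. The next two lemmas quantify this, and are proved in Appendices A.1 and A.2.

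Give each element of a finite set an independent uniform label in $[0,1]$, and let $E_x$ be the set of elements with label at most $x$. For $0<x<\varepsilon<1$, put
$$\alpha(x)=\frac{\log(1-x)}{\log(1-\varepsilon)},\qquad\beta(x)=\frac{\log x}{\log\varepsilon}.$$

**Lemma 1 (Erasure smoothing lemma).** *Let $F$ be any family of subsets. Let $u=\Pr[E_\varepsilon\notin F]$ and $\psi=\Pr[E_\varepsilon\in F\mid E_x]$. For all $\eta\ge0$,*
$$\Pr[\psi\le\eta]\le\min\{1-(1-u)^{\alpha(x)},\,u^{\beta(x)}\}+\omega_x(\eta),$$
*where $\omega_x(\eta)\in[0,1]$ depends only on $x,\varepsilon,\eta$, and $\omega_x(\eta)\to\omega_x(0)=0$ as $\eta\to0$.*

**Lemma 2 (Gaussian smoothing lemma).** *Let $\mathbf A$ be i.i.d. Gaussian, let $M$ be a finite-valued function of $\mathbf A$, and let $\mathbf T=\mathbf A+\mathbf Z$ with independent noise $\mathbf Z\sim\mathcal N(0,\sigma^2I)$. For any uniformly bounded probability densities $q_i(\cdot\mid M,\mathbf T)$ on $\mathbb R$,*
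$$h(\mathbf A\mid M,\mathbf T)\le n+\sum_{i=1}^n\mathrm E[-\log\bar q_i],\qquad\bar q_i=\mathrm E[q_i(A_i\mid M,\mathbf T)\mid\mathbf A].$$

The usual cross-entropy bound averages over the noise outside the logarithm. Lemma 2 moves the average inside for one nat per sample, even though each $q_i$ may depend on all $n$ noise coordinates.

## 4 Application to erased side information

This model reflects the sub-stations with narrow fields of view that motivate [1].

### 4.1 Problem setup and coding scheme

Let $A$ be uniform on $\mathbb Z_N$, and let $d$ be the Hamming distortion. Each decoder sees each sample except with erasure probability $\varepsilon\in(0,1)$. A decoder may abstain, which counts as an error. We call a code *cautious* if, with probability one, every output is correct or an abstention. Let $R_K^{\rm c}(D)$ be the optimal rate of cautious codes. Distortion $\varepsilon^K$ needs no message, so we take $0\le D\le\varepsilon^K$.

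As an example, take $\varepsilon=1/2$, group the samples in pairs, and send each pair's sum. A decoder misses a sample only when both members of the pair are erased, so $D=4^{-K}$. It already knows a quarter of the sums, so binning reduces the rate to $\frac38\log N$. Binning a fixed subset of the samples needs rate $\frac12(1-2^{-K})\log N$ for the same distortion.

In general, we split the source into groups of $j\ge2$ samples and bin one syndrome per group. Let $r$ be the rate divided by $\log N$, and let $u$ be the probability that a given decoder fails to recover an erased sample. The distortion is $(\varepsilon u)^K$.

| Scheme | Syndrome | $u$ | $r$ |
|---|---|---|---|
| Parity | $A_1+\dots+A_j$ | $1-(1-\varepsilon)^{j-1}$ | $(1-(1-\varepsilon)^j)/j$ |
| Repetition | $(A_2-A_1,\dots,A_j-A_1)$ | $\varepsilon^{j-1}$ | $\varepsilon-\varepsilon^j/j$ |

Let $r_+$ be the lower convex envelope of all these points $((\varepsilon u)^K,r)$, together with $(0,\varepsilon)$ and $(\varepsilon^K,0)$.

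### 4.2 Bounds on the rate

If $j$ ranges over the real interval $[1,\infty]$, each row of the table defines $r$ as a function of $u\in[0,1]$. These functions are
$$c_{\rm par}(u)=\int_0^\varepsilon(1-u)^{\alpha(x)}dx,\qquad c_{\rm rep}(u)=\int_0^\varepsilon\big(1-u^{\beta(x)}\big)dx,\tag{2}$$
because the integrands equal $(1-x)^{j-1}$ and $1-x^{j-1}$. Let $c=\max\{c_{\rm par},c_{\rm rep}\}$, and let $r_-$ be the lower convex envelope of the points $((\varepsilon u)^K,c(u))$. Finally, put
$$S_K(u)=\frac1K\sum_{l=0}^{K-1}u^{-l}.$$

**Theorem 1.** *Fix $K$ and $\varepsilon$.*

1. *For every $N\ge2$, we have $r_-(D)\le R_K^{\rm c}(D)/\log N\le r_+(D)$. For unrestricted codes, $r_-(D)-o(1)\le R_K(D)/\log N\le r_+(D)$ as $N\to\infty$.*
2. *For all $D$, we have $r_+(D)\le\frac32r_-(D)$.*
3. *A scheme in the table is exactly optimal, meaning that $r_-=r_+=r$ at $D=(\varepsilon u)^K$, whenever*
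$$S_K(u)\ge2+j\log\tfrac1{1-\varepsilon}\quad\text{(parity)},\qquad S_K(u)\ge2+j\quad\text{(repetition)}.$$

The proof is in Appendix A.3. For fixed $j$, both conditions hold once $K$ is large. For fixed $K\ge2$, the second holds for all large $j$, giving
$$R_K^{\rm c}(\varepsilon^{Kj})=\Big(\varepsilon-\frac{\varepsilon^j}{j}\Big)\log N.$$
When $\varepsilon=1/2$ and $K\ge5$, this identity holds for every $j\ge2$.

We next compare with the Wyner–Ziv formula and identify two regimes where the bounds meet at every distortion. Both propositions are proved in Appendix A.4.

**Proposition 1.** *Let $u_m=\min\{\varepsilon,1-\varepsilon\}^{m-1}$. Then*
$$\frac{R_K^{(m)}(D)}{\log N}\ge\varepsilon\Big(1-\frac D{(\varepsilon u_m)^K}\Big)-o(1)\qquad(N\to\infty),$$
*and the $o(1)$ term is absent for cautious decoders. If $K\ge2$, the main term strictly exceeds $r_+(D)$ for all sufficiently small $D>0$. For $m=1$ it does so for all $0<D<\varepsilon^K$.*

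**Proposition 2.** *Fix $\Delta\in(0,1)$ and set $D=\Delta\varepsilon^K$.*

1. *As $K\to\infty$ with $\varepsilon$ fixed, $r_\pm(D)\sim(1-\Delta)\log\frac1{1-\varepsilon}\big/\log K$.*
2. *As $\varepsilon\to0$ with $K$ fixed, $r_\pm(D)/\varepsilon$ tends to the value at $\Delta$ of the lower convex envelope of the curve $\big(u^K,\ u/\log\frac1{1-u}\big)$, $0\le u\le1$.*

The single-letter formula is at least $\varepsilon(1-\Delta)$ in the same units, for every $K$. It therefore overstates the rate by a factor of order $\log K$.

### 4.3 Limitations

For fixed $K$ and $\varepsilon$, we do not determine the function between the points of Theorem 1(3), where other short codes may do better. For unrestricted decoders, our converse needs $N\to\infty$ with $K$ fixed. Some condition of this kind is necessary, since $K\ge N$ decoders can simply guess every symbol.

## 5 Application to Gaussian side information

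### 5.1 Bounds on the rate

As in [1], let $A\sim\mathcal N(0,1)$ and $T_k=A+\zeta_k$ with independent $\zeta_k\sim\mathcal N(0,\sigma^2)$, under squared error. Let $v=\operatorname{Var}(A\mid T_1)=\sigma^2/(1+\sigma^2)$, and define
$$R^*(D)=\max\Big\{0,\ \frac12\log\frac v{K^2D}\Big\},\qquad\kappa_K=\max_{l\in\{1,\dots,K\}}\Big[\log l-\frac{l-1}{K-1}\log K\Big].$$

**Theorem 2.**

1. *For all $K$, $\sigma$ and $D>0$,*
$$R^*(D)-1\le R_K(D)\le R^*(D)+\tfrac12\log\tfrac{\pi e}3<R^*(D)+0.53.$$
2. *As $K^2D/v\to0$, we have $R_K(D)\le R^*(D)+o(1)$, uniformly in $K$.*
3. *As $D\to0$ with $K\ge2$ and $\sigma$ fixed, $R_K(D)\ge R^*(D)-\kappa_K-o(1)$. In particular,*
$$R_2(D)=\tfrac12\log\tfrac v{4D}+o(1).$$

The proof is in Appendix A.5. At any rate $R\ge0.53$, the optimal distortion lies between $e^{-2}$ and $\pi e/3$ times $ve^{-2R}/K^2$. By comparison, pooling the observations replaces $v$ by $\sigma^2/(K+\sigma^2)$, which gives a lower bound of order only $K^{-3}$. Thus $K$ independent Gaussian observations are worth at most a constant number of nats more than one observation with a list of $K$ guesses.

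### 5.2 Limitations

For $K\ge3$ we do not determine the high-resolution constant. The remaining gap is at most $\min\{1,\kappa_K\}$ nats, which is below $0.15$ for $K=3$ and below $0.24$ for $K=4$. The upper bounds use long blocks, so they do not settle the performance of the best scalar code.

## 6 Conclusion

The value of $K$ decoders depends strongly on the side information. Under Gaussian noise they subtract about $\log K$ from the rate, and single-letter coding is nearly optimal. Under erasures they divide the rate by about $\log K$ at a fixed relative distortion, a gain that single-letter coding misses entirely. It remains open to characterize the channels for which the Wyner–Ziv formula is exact.

## A Proofs

### A.1 Proof of Lemma 1

**A scalar inequality.** Write $\mathrm{kl}$ for binary relative entropy. We claim that for $p,\theta\in(0,1)$ and $q\in[0,1]$,
$$\mathrm{kl}(\theta q\,\|\,\theta p)\le\lambda\,\mathrm{kl}(q\,\|\,p),\qquad\lambda=\frac{\log(1-\theta p)}{\log(1-p)}.\tag{3}$$
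Let $\Gamma(q)$ be the right side minus the left side. Then $\Gamma(0)=\Gamma(p)=\Gamma'(p)=0$, and
$$q(1-q)\Gamma''(q)=\lambda-\frac{\theta(1-q)}{1-\theta q}$$
is strictly increasing in $q$. By Rolle's theorem applied twice, it vanishes at some $q_0\in(0,p)$. On $[q_0,1]$, the function $\Gamma$ is convex with a double zero at $p$, so it is nonnegative. On $[0,q_0]$ it is concave and nonnegative at both ends. This proves (3).

**Tensorization.** We recall the standard argument [12]. Let $X$ be any random binary vector. Obtain $Y$ by keeping each 1 independently with probability $\theta$, and let $Q$ be the joint law. The chain rule, (3), and convexity give
$$
\begin{aligned}
\mathrm{KL}\big(Q_Y\,\|\,\mathrm{Ber}(\theta p)^{\otimes n}\big)
&\le\lambda\sum_i\mathrm E\,\mathrm{KL}\big(Q_{X_i\mid Y_{<i}}\|\mathrm{Ber}(p)\big)\\
&\le\lambda\sum_i\mathrm E\,\mathrm{KL}\big(Q_{X_i\mid X_{<i}}\|\mathrm{Ber}(p)\big)
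=\lambda\,\mathrm{KL}\big(Q_X\,\|\,\mathrm{Ber}(p)^{\otimes n}\big).
\end{aligned}
$$
The channel $E_\varepsilon\to E_x$ has this form with $p=\varepsilon$ and $\theta p=x$, so it contracts divergence by $\alpha=\alpha(x)$. After taking complements, the channel $E_x\to E_\varepsilon$ has this form with $p=1-x$ and $\theta p=1-\varepsilon$. It therefore contracts divergence by $1/\beta$, where $\beta=\beta(x)$.

**Conclusion.** Let $G=\{\psi\le\eta\}$ and $\gamma=\Pr[G]$. Then $\Pr[G,\ E_\varepsilon\in F]\le\eta$. Consider any sequence of ground sets and families with $\eta\to0$ and $(u,\gamma)\to(u_0,\gamma_0)$.

Suppose $u_0<1$. Conditioning on $E_\varepsilon\in F$ changes the law of $E_\varepsilon$ by divergence $\log\frac1{1-u}$. By contraction and data processing,
$$\mathrm{kl}\big(\Pr[G\mid E_\varepsilon\in F]\,\big\|\,\gamma\big)\le\alpha\log\tfrac1{1-u}.$$
The first argument tends to zero, so lower semicontinuity gives $\gamma_0\le1-(1-u_0)^\alpha$. This inequality is trivial if $u_0=1$.

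Suppose $\gamma_0>0$. Conditioning on $G$ similarly gives
$$\mathrm{kl}\big(\Pr[E_\varepsilon\in F\mid G]\,\big\|\,1-u\big)\le\beta^{-1}\log\tfrac1\gamma,$$
and hence $\gamma_0\le u_0^\beta$. This inequality is trivial if $\gamma_0=0$.

Define $\omega_x(\eta)$ as the least nonnegative number for which the lemma's inequality always holds. By compactness, the two limits above imply $\omega_x(\eta)\to0$. Monotonicity in $\eta$ gives $\omega_x(0)=0$. As a supremum over countably many families, $\omega_x(\eta)$ is measurable in $x$. ∎

### A.2 Proof of Lemma 2

Let $P_\rho f(z)=\mathrm Ef(\rho z+\sqrt{1-\rho^2}\,Z')$, where $Z'$ is a standard Gaussian vector. Borell's theorem [13] states that $\|P_\rho f\|_q\ge\|f\|_p$ in Gaussian space, for positive $f$, whenever $q\le p<1$ and $\rho^2\le(1-p)/(1-q)$. Take $q=0$ and $p=1-\rho^2$. If $0<f\le1$, then $f^p\ge f$, so
$$(1-\rho^2)\,\mathrm E[-\log P_\rho f]\le-\log\mathrm Ef.\tag{4}$$

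Rescale so that $\sigma=1$, and let $\varphi_s$ be the $\mathcal N(0,s)$ density. We may replace $q_i$ by $(1-\delta)q_i+\delta\varphi_1$ and let $\delta\to0$ at the end. This makes all expectations below finite.

Let $\mathbf U_t=\mathbf A+\mathbf B_t$, where $\mathbf B$ is an independent standard Brownian motion in $\mathbb R^n$, and identify $\mathbf T$ with $\mathbf U_1$. For $0<s\le t\le1$, define
$$q_{i,t}(a)=\mathrm E[q_i(a\mid M,\mathbf U_1)\mid M,\mathbf U_t],$$
$$\Lambda(t,s)=\sum_i\mathrm E\Big[-\log\int q_{i,t}(a)\,e^{-(U_{s,i}-a)^2/2s}\,da\Big]\ge0.$$
For $s<t$, also put
$$I_{s,t}=I(\mathbf A;\mathbf U_s\mid M,\mathbf U_t)=h(\mathbf A\mid M,\mathbf U_t)-h(\mathbf A\mid M,\mathbf U_s).$$

**Two bounds on an increment.** Given $(\mathbf A,\mathbf U_t)$, the coordinates of $\mathbf U_s$ are independent, with the densities on the left below. The densities on the right depend only on $(M,\mathbf U_t)$:
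$$y\mapsto\frac{\varphi_s(y-A_i)\,\varphi_{t-s}(U_{t,i}-y)}{\varphi_t(U_{t,i}-A_i)},\qquad y\mapsto\frac{(q_{i,t}*\varphi_s)(y)\,\varphi_{t-s}(U_{t,i}-y)}{(q_{i,t}*\varphi_t)(U_{t,i})}.$$
The information $I_{s,t}$ is at most the sum over $i$ of the expected log-ratio of these densities. Since $\mathrm EB_{s,i}^2/2s=\mathrm EB_{t,i}^2/2t$, this gives
$$I_{s,t}\le\Lambda(t,s)-\Lambda(t,t).\tag{5}$$
We also have
$$I_{s,t}\le h(\mathbf U_s-\mathbf U_t)-h(\mathbf U_s\mid\mathbf A,\mathbf U_t)=\tfrac n2\log(t/s).\tag{6}$$

**Updating the predictor.** Let $t<1$, condition on $(M,\mathbf U_s)$, and set
$$f(z)=\int q_i\big(a\mid M,\mathbf U_s+\sqrt{1-s}\,z\big)\,e^{-(U_{s,i}-a)^2/2s}\,da,\qquad\rho^2=\frac{t-s}{1-s}.$$
The $i$th integral in $\Lambda(s,s)$ equals $\mathrm Ef$. The $i$th integral in $\Lambda(t,s)$ equals $P_\rho f$ at the standard Gaussian vector $(\mathbf U_t-\mathbf U_s)/\sqrt{t-s}$. Hence (4) gives
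$$(1-t)\Lambda(t,s)\le(1-s)\Lambda(s,s),\tag{7}$$
which also holds trivially for $t=1$.

Weight (5) by $1-t$ and (6) by $t$, and apply (7):
$$I_{s,t}\le(1-s)\Lambda(s,s)-(1-t)\Lambda(t,t)+\tfrac n2\,t\log(t/s).$$
Sum this over a partition of $[s,1]$ whose mesh tends to zero. The $\Lambda$ terms telescope, and the remaining terms tend to $\frac n2(1-s)$. Therefore
$$h(\mathbf A\mid M,\mathbf T)-h(\mathbf A\mid M,\mathbf U_s)\le\Lambda(s,s)+\tfrac n2.\tag{8}$$

**The remaining entropy.** Apply the cross-entropy bound with densities proportional to $q_{i,s}(a)e^{-(U_{s,i}-a)^2/2s}$:
$$h(\mathbf A\mid M,\mathbf U_s)\le\sum_i\mathrm E[-\log q_{i,s}(A_i)]+\tfrac n2-\Lambda(s,s).$$
Adding (8) gives
$$h(\mathbf A\mid M,\mathbf T)\le n+\sum_i\mathrm E[-\log q_{i,s}(A_i)].$$
Let $q_{\max}$ bound the densities. Conditionally on $\mathbf A$, apply (4) with $\rho^2=s$ and $f(z)=q_i(A_i\mid M,\mathbf A+z)/q_{\max}$. This yields
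$$\mathrm E\log\frac{q_{\max}}{q_{i,s}(A_i)}\le\frac1{1-s}\,\mathrm E\log\frac{q_{\max}}{\bar q_i}.$$
Letting $s\to0$ completes the proof. ∎

### A.3 Proof of Theorem 1

**Achievability.** Suppose a decoder sees $l$ erasures in a group. Then $N^{\min\{l,1\}}$ parity syndromes, or $N^{\min\{l,j-1\}}$ repetition syndromes, are consistent with its observation. In both cases the exponent has mean $jr$. With probability tending to one, $N^{nr+o(n)}$ syndrome sequences are therefore consistent with its whole observation.

Hash the syndrome sequence uniformly into $\lfloor e^{nR}\rfloor$ bins, where $R>r\log N$. With probability tending to one, every decoder finds exactly one consistent sequence in the announced bin. It then outputs the samples that are determined and abstains on the others. A decoder that finds several sequences abstains throughout. The code is cautious, and its distortion tends to $(\varepsilon u)^K$.

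Binning the source itself achieves $(0,\varepsilon)$, and sending nothing achieves $(\varepsilon^K,0)$. Time sharing gives $r_+$.

**Converse.** We bound $I(W;\mathbf A\mid\mathbf T_1)$ for any finite-valued $W$ with $W\to\mathbf A\to(\mathbf T_1,\dots,\mathbf T_K)$. For a code, take $W=M$, so that this information is at most $nR$.

Let $\mathbf T^x$ be the source observed with erasure probability $x$, and let $\mathbf T^x_{-i}$ omit coordinate $i$. The entropy $H(W\mid\mathbf T^x)$ is affine in each coordinate's erasure probability, with $i$th partial derivative $I(W;A_i\mid\mathbf T^x_{-i})$. Integrating gives the area identity
$$I(W;\mathbf A\mid\mathbf T_1)=\sum_i\int_0^\varepsilon\big[\log N-H(A_i\mid W,\mathbf T^x_{-i})\big]\,dx.\tag{9}$$

Fix $i$ and a value of $(\mathbf A,W)$. Let $F_k$ be the family of sets $E\subseteq\{1,\dots,n\}\setminus\{i\}$ such that decoder $k$ outputs $A_i$ when exactly $E\cup\{i\}$ is erased. Let $F$ be the family among these that minimizes $u=\Pr[E_\varepsilon\notin F]$. Each decoder errs at $i$ with conditional probability at least $\varepsilon u$, and these errors are conditionally independent. A code with distortion at most $D$ thus satisfies
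$$D\ge\mathrm E(\varepsilon u)^K,\tag{10}$$
where the expectation is over $(\mathbf A,W)$ and a uniform index $i$.

We predict $A_i$ from $(W,\mathbf T^x_{-i})$ as follows. With probability $1/2$, guess uniformly. Otherwise, erase further coordinates independently to reach erasure probability $\varepsilon$, and run a uniformly chosen decoder with coordinate $i$ erased. With $\psi$ as in Lemma 1, the true symbol receives probability at least $\max\{1/(2N),\psi/(2K)\}$. For $0<\eta<1$, the cross-entropy bound gives
$$H(A_i\mid W,\mathbf T^x_{-i})\le\log(2K/\eta)+\Pr[\psi\le\eta]\log N.$$
Apply Lemma 1 for each value of $(\mathbf A,W)$, substitute in (9), and use (2):
$$\frac{I(W;\mathbf A\mid\mathbf T_1)}{n\log N}\ge\mathrm Ec(u)-\int_0^\varepsilon\omega_x(\eta)\,dx-\frac{\log(2K/\eta)}{\log N}.\tag{11}$$
With $\eta=1/\log N$, both error terms vanish as $N\to\infty$, uniformly in $n$ and in the code.

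For cautious decoders, $\psi>0$ implies that some further erasure of $\mathbf T^x_{-i}$ makes a decoder output a symbol at position $i$. Such an output is always correct, so $(W,\mathbf T^x_{-i})$ determines $A_i$. Hence $H(A_i\mid W,\mathbf T^x_{-i})\le\Pr[\psi=0]\log N$, and (11) holds without error terms.

The function $r_-$ is convex, continuous and nonincreasing. By (10) and Jensen's inequality, $\mathrm Ec(u)\ge r_-(D)$. This proves part 1.

**The factor $3/2$.** It suffices to replace each point $((\varepsilon u)^K,c(u))$ by a point defining $r_+$ that has no larger distortion and at most $3/2$ times the rate. The endpoints $u=0,1$ are already such points.

If $\varepsilon\le u<1$, then $u$ has a real parity parameter $j\ge2$. Rounding $j$ down multiplies the parity rate by at most $j/\lfloor j\rfloor\le3/2$.

If $0<u\le\varepsilon$, then $u$ has a real repetition parameter $j\ge2$, which we round up. For $j\ge3$, the old rate is at least $2\varepsilon/3$ and the new rate is at most $\varepsilon$. For $2\le j\le3$, use $\varepsilon-\varepsilon^3/3\le\frac32(\varepsilon-\varepsilon^2/2)$. This proves part 2.

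**Exact points.** Regard either row of the table as a curve $(D,r)$ with real parameter $j\ge1$, and let $\mu=-dr/dD$. Put $a=\log\frac1\varepsilon$, $b=\log\frac1{1-\varepsilon}$ and $z=bj$. Differentiation gives
$$\mu_{\rm par}=\frac{b\int_0^1(1-y)e^{zy}\,dy}{K\varepsilon^Ke^b\,u^{K-1}},\qquad\mu_{\rm rep}=\frac{\int_0^\varepsilon x^{j-1}\log(1/x)\,dx}{Ka\,\varepsilon^{Kj}}.$$
Both are log-convex in $j$, because mixtures of exponentials are log-convex and $1-e^{-b(j-1)}$ is log-concave. Since $D$ is monotone in $j$, each curve is first convex and then concave as a function of $D\in[0,\varepsilon^K]$. Either part may be empty.

Suppose that at an interior point,
$$\mu\,(\varepsilon^K-D)>r.\tag{12}$$
The tangent there passes strictly below the endpoint $(\varepsilon^K,0)$, so the point lies in the convex part. The tangent is therefore below the curve on that part. It is also below the curve at both ends of the concave part, and hence throughout. It follows that the tangent lies below $r_-$. At an integer $j\ge2$ we get $r_-(D)\ge r\ge r_+(D)$, and part 1 forces equality.

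It remains to check (12). For parity,
$$\frac{\mu(\varepsilon^K-D)}r=S_K(u)\,\frac{e^z-1-z}{z(e^z-1)}>\frac{S_K(u)}{z+2},$$
because $e^z-1-z>z^2/2$. For repetition with $j\ge2$,
$$\mu(\varepsilon^K-D)=\varepsilon S_K(u)\,\frac{(1-u)(1+aj)}{aj^2}\ge\varepsilon S_K(u)\,\frac{j-1}{j^2}\ge\frac{\varepsilon S_K(u)}{j+2},$$
using $1-e^{-y}\ge y/(1+y)$ with $y=a(j-1)$. Since $r<\varepsilon$, the hypotheses of part 3 imply (12) in both cases. ∎

### A.4 Proofs of Propositions 1 and 2

**Proposition 1.** When $n=m$, every erasure pattern on the other $m-1$ coordinates has probability at least $u_m$. So in (10) and (11), either $u=0$ or $u\ge u_m$. In both cases $c(u)\ge\varepsilon(1-(u/u_m)^K)$, which gives the bound.

The main term is a line through $(0,\varepsilon)$. The repetition point with parameter $j$ lies strictly below it when
$$\varepsilon^j/j>\varepsilon^{Kj+1}/(\varepsilon u_m)^K.$$
For $K\ge2$ this holds for large $j$. By convexity, $r_+$ is then strictly below the line on $(0,\varepsilon^{Kj}]$. For $m=1$ the line also passes through $(\varepsilon^K,0)$, so the strict inequality extends to $(0,\varepsilon^K)$. ∎

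**Proposition 2.** Let $b=\log\frac1{1-\varepsilon}$. For part 1, fix a small $\delta>0$. The parity scheme with $j=\lfloor(1-\delta)(\log K)/b\rfloor$ has $u^K\le\exp(-K^\delta)$ and $r\le1/j$. Use it on a fraction $1-\Delta+o(1)$ of the samples and send nothing about the rest. This gives the upper bound after letting $\delta\to0$.

Conversely, $u^K<1-\delta$ implies $u<1-\delta/K$, and then
$$c(u)\ge c_{\rm par}(1-\delta/K)\sim b/\log K.$$
By Markov's inequality, any mixture with $\mathrm Eu^K=\Delta$ gives such values weight at least $1-\Delta/(1-\delta)$. Letting $\delta\to0$ proves part 1.

For part 2, let $L=\log\frac1{1-u}$. Convexity gives $\alpha(x)\le x/\varepsilon$, so (2) yields $c_{\rm par}(u)\ge\varepsilon u/L$. For fixed $u\in(0,1)$, the parity scheme with $j=1+\lfloor L/b\rfloor$ has failure probability at most $u$, and $r/\varepsilon\to u/L$ as $\varepsilon\to0$. The endpoints $u=0,1$ are achieved exactly. Taking convex combinations proves the claim. ∎

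### A.5 Proof of Theorem 2

**Achievability.** We use the construction behind [15, Theorem 3]. The encoder uses common randomness to draw $\mathbf W$ exactly from a memoryless test channel $p_{W\mid A}$, and sends one of $L$ messages. A decoder recovers $\mathbf W$ except with probability at most
$$\mathrm E\min\Big\{1,\ \frac{p(\mathbf W\mid\mathbf A)}{L\,p(\mathbf W\mid\mathbf T_k)}\Big\}.$$
At any rate above $I(W;A\mid T_1)$, the law of large numbers and a union bound show that all $K$ decoders succeed with probability tending to one. We clip the outputs to a large bounded interval. This changes the distortion arbitrarily little and makes the contribution of failures vanish.

Take $W=A+V$ with $V$ independent of everything else, and let decoder $k$ output $W-y_k$ for a constant $y_k$. The distortion is $\mathrm E\min_k(V-y_k)^2$, and
$$I(W;A\mid T_1)\le\tfrac12\log\big(2\pi e(v+\operatorname{Var}V)\big)-h(V).\tag{13}$$

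For part 1, let $V$ be uniform on an interval of length $K\sqrt{12D}$. Let the $y_k$ be the midpoints of its $K$ equal parts. The distortion is $D$, and the right side of (13) is
$$\tfrac12\log\Big(1+\frac v{K^2D}\Big)+\tfrac12\log\frac{\pi e}6\le R^*(D)+\tfrac12\log\frac{\pi e}3.$$

For part 2, let $y_k=\lambda k\sqrt D$ and $V=y_J+\sqrt D\,Z$. Here $J$ is uniform on $\{1,\dots,K\}$ and $Z$ is an independent standard Gaussian. The distortion is at most $D$, and $\operatorname{Var}V\le D+\lambda^2K^2D/12$. Moreover,
$$h(V)=\tfrac12\log(2\pi eK^2D)-H(J\mid V).$$
The variable $V$ and the integer nearest to $Z/\lambda$ together determine $J$. So $H(J\mid V)$ is at most the entropy of that integer, which tends to zero as $\lambda\to\infty$, uniformly in $K$. In (13), let $K^2D/v\to0$ and then $\lambda\to\infty$.

**Converse for part 1.** By continuity of the bounds, it suffices to consider codes with distortion at most $D$. Every code satisfies
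$$nR\ge I(M;\mathbf A\mid\mathbf T_1)=\tfrac n2\log(2\pi ev)-h(\mathbf A\mid M,\mathbf T_1).\tag{14}$$
Let $\xi_i=\min_k|A_i-\hat A_{k,i}|$, and apply Lemma 2 with
$$q_i(a\mid M,\mathbf T)=\frac1K\sum_k\varphi_D\big(a-g_{k,i}(M,\mathbf T)\big).$$
Given $\mathbf A$, each $\mathbf T_k$ has the same law as $\mathbf T$. Therefore
$$\bar q_i=\frac1K\,\mathrm E\Big[\sum_k\varphi_D(A_i-\hat A_{k,i})\,\Big|\,\mathbf A\Big]\ge\frac1K\,\mathrm E[\varphi_D(\xi_i)\mid\mathbf A].$$
Jensen's inequality and $\sum_i\mathrm E\xi_i^2\le nD$ give
$$h(\mathbf A\mid M,\mathbf T_1)\le n+\tfrac n2\log(2\pi eK^2D).$$
Together with (14) and $R\ge0$, this proves the lower bound.

**Converse for part 3.** Expectations now include a uniform index $i$, and all $o(1)$ terms are uniform over codes. Partition $\mathbb R$ into cells of width $w=D^{1/4}<1$, and let $C_i$ be the cell containing $A_i$. Call a sample *bad* if its closest estimate lies outside $C_i$. Under a uniform shift of the partition, this has probability at most $\mathrm E\xi_i/w\le w$. Fix a shift for which that bound holds.

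Let $\nu'$ count the estimates $\hat A_{k,i}$ that lie in $C_i$. Let $\nu$ count the values $g_{k,i}(M,\mathbf T_1)$ in $C_i$, obtained by running every decoder on the same observation. With $p_k=\Pr[\hat A_{k,i}\in C_i\mid\mathbf A,i]$, both counts have conditional mean $\sum_kp_k$. Also,
$$\Pr[\nu=0\mid\mathbf A,i]\le\min_k(1-p_k)\le\Big(\prod_k(1-p_k)\Big)^{1/K}=\Pr[\nu'=0\mid\mathbf A,i]^{1/K}.$$
Hence $\mathrm E\nu=\mathrm E\nu'$, $\Pr[\nu'=0]\le w$ and $\Pr[\nu=0]\le w^{1/K}$.

Write $\log^+l=\log\max\{l,1\}$, and decompose
$$h(\mathbf A\mid M,\mathbf T_1)=H(\mathbf C\mid M,\mathbf T_1)+I(\mathbf A;\mathbf T_2,\dots,\mathbf T_K\mid\mathbf C,M,\mathbf T_1)+h(\mathbf A\mid\mathbf C,M,\mathbf T_1,\dots,\mathbf T_K).$$
We bound the three terms per sample.

*First term.* Predict $C_i$ by a mixture. Give weight $1-w$ to the empirical distribution of the cells of $g_{k,i}(M,\mathbf T_1)$, and weight $w$ to the prior law of $C_i$. If $\nu\ge1$, the log-loss is at most $\log(K/\nu)-\log(1-w)$. If $\nu=0$, it is at most $2\log(1/w)+O(1+A_i^2)$, which contributes $o(1)$ by Cauchy–Schwarz. The term is thus at most $\log K-\mathrm E\log^+\nu+o(1)$.

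*Second term.* Compare each $T_{k,i}$ with a Gaussian of variance $\sigma^2$ centered at the midpoint of $C_i$. This bounds the term by $(K-1)w^2/(8\sigma^2)=o(1)$.

*Third term.* Predict $A_i$ by a mixture. Give weight $w$ to the uniform density on $C_i$, and weight $1-w$ to the average of $\varphi_D(\cdot-\hat A_{k,i})$ over the estimates in $C_i$. Use only the uniform density if $\nu'=0$. On bad samples the log-loss is at most zero. On the others it is at most
$$\log\nu'+\tfrac12\log(2\pi D)+\xi_i^2/(2D)-\log(1-w).$$
Since $w\log(1/D)\to0$, the term is at most $\mathrm E\log^+\nu'+\frac12\log(2\pi eD)+o(1)$.

Finally, let $s=(\log K)/(K-1)$. Concavity of the logarithm and the definition of $\kappa_K$ give
$$\log^+\nu\ge s(\nu-1),\qquad\log^+\nu'\le s(\nu'-1)+\kappa_K+s\,\mathbf 1\{\nu'=0\}.$$
Since $\mathrm E\nu=\mathrm E\nu'$, the three bounds sum to at most $\frac12\log(2\pi eK^2D)+\kappa_K+o(1)$. Substituting in (14) proves the lower bound in part 3. As $\kappa_2=0$, part 2 then gives the formula for $R_2(D)$. ∎
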